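\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\avg}{avg}

\title{Performance Limits for Polynomial Policies: Every Fixed Degree Loses $\pi/2$ in Min-Max Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the worst-case loss of polynomial disturbance feedback in min-max linear-quadratic control when the disturbance at each time step lies in its own ellipsoid. For every fixed degree, the supremum of the ratio between the best polynomial cost and the optimal cost is exactly $\pi/2$. The same holds if the controller may switch among a fixed number of polynomials at each step. A semidefinite program with one multiplier per ellipsoid already achieves this ratio with an affine policy, so no finite level of the polynomial hierarchy improves on its guarantee. The main step is the construction of plants on which polynomial feedback is asymptotically no better than zero input, while unrestricted feedback reduces the cost by the factor $2/\pi$.
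\end{abstract}

\section{Introduction}
Dynamic programming solves min-max control problems in principle, but it is rarely practical beyond a few states. Designers therefore optimize over a restricted class of policies, most often those that are affine in the past disturbances \cite{bental,goulart}. Affine policies are optimal for a class of scalar problems and can fail to be optimal just outside it \cite{bip10}. They are also optimal in some distributionally robust formulations \cite{nylof}.

The usual remedy for their suboptimality is a richer class. Bertsimas, Iancu and Parrilo \cite{bip11} proposed a hierarchy of polynomial policies indexed by degree, and found numerically that quadratic and cubic policies remove most of the gap. Finite adaptability \cite{caramanis} and lifted decision rules \cite{georghiou} have the same aim. To our knowledge, the loss that can remain at a given degree has not been determined, and it has been open whether it tends to zero with the degree uniformly over plants. Suboptimality can be bounded numerically for a given instance \cite{hadji,summers}. Worst-case lower bounds are known for affine \cite{goyal} and piecewise static \cite{elhousni} policies in two-stage linear programs, but they rely on hard constraints and do not treat higher degrees. We settle the question for unconstrained linear-quadratic problems: the worst-case ratio is $\pi/2$ at every degree.

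Our starting point is the treatment of noise by Hashemi, Fazlyab and Ruths \cite{hashemi}. To bound the output of a neural network estimator, they keep a separate ellipsoid for each time step and give each its own S-procedure multiplier, a device also used for sums of ellipsoids \cite{boyd}. In control, Mannini and Rawlings \cite{mannini} re-optimize such multipliers online. The closest result to ours is that of Didier, Sieber and Zeilinger \cite{didier}, who use them for regret-optimal synthesis and obtain a factor $2/\pi$ from Nesterov's theorem \cite{nesterov} by an argument that ranges over linear closed loops. The constant in that theorem is known to be sharp \cite{alon}. This sharpness concerns the error in evaluating one quadratic form, however, and does not show that any policy outperforms another. Our main contribution is to show that the entire factor can separate polynomial policies, evaluated exactly, from optimal ones.

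\section{Background}
Consider the discrete-time system
\begin{equation}\label{eq:plant}
x_{t+1}=A_tx_t+B_tu_t+G_tw_t,\qquad t=1,\dots,T,
\end{equation}
with known initial state $x_1$ and cost
\begin{equation*}
J(u,w)=\sum_{t=1}^{T+1}x_t^\top Q_tx_t+\sum_{t=1}^{T}u_t^\top R_tu_t,
\end{equation*}
where $Q_t,R_t\succeq0$. Each $w_t$ lies in a known ellipsoid. After an affine change of each $w_t$, we may assume that $|w_t|\le1$, where $|\cdot|$ is the Euclidean norm. Eliminating the state then gives
\begin{equation}\label{eq:cost}
J(u,w)=|c+\mathsf{A}w+\mathsf{B}u|^2 .
\end{equation}
A \emph{policy} chooses each $u_t$ as an arbitrary function of $w_1,\dots,w_{t-1}$. Its worst-case cost is $\sup_wJ(u(w),w)$, and $J^\star$ is the infimum of this cost over all policies.

\begin{definition}\label{def:order}
A policy has \emph{order} $d\ge1$ if, for each $t$, there are $d$ polynomial maps of $(w_1,\dots,w_{t-1})$, of degree at most $d$, such that $u_t$ always equals the value of one of them. The choice among them may depend on $w_1,\dots,w_{t-1}$ in any way. We write $J_d$ for the infimum of the worst-case cost over policies of order $d$.
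\end{definition}

Order one means affine, and $J^\star\le J_{d+1}\le J_d$. Order $d$ includes polynomial policies of degree $d$ and piecewise affine policies with $d$ pieces per time step.

With scalar disturbances it is enough to design a policy on the vertices of the cube, by the following standard argument.

\begin{lemma}\label{lem:extend}
Suppose the $w_t$ are scalar. A policy defined on $\{-1,1\}^T$ extends to a multilinear policy on $[-1,1]^T$ with the same worst-case cost.
\end{lemma}
\begin{proof}
Let $\sigma_1,\dots,\sigma_T$ be independent signs with $\E\sigma_t=w_t$, and put $\bar u(w)=\E u(\sigma)$. This policy is causal and multilinear. Since \eqref{eq:cost} is jointly convex, $J(\bar u(w),w)\le\E J(u(\sigma),\sigma)$.
\end{proof}

In particular, for scalar disturbances $J_d=J^\star$ once $d\ge T$. The issue is what a degree that does not grow with the problem can guarantee.

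\section{Worst-Case Performance Ratio}\label{sec:ratio}

\begin{theorem}\label{thm:main}
For every $d\ge1$,
\begin{equation*}
\sup\frac{J_d}{J^\star}=\frac{\pi}{2},
\end{equation*}
where the supremum is over all problems \eqref{eq:plant} with $J^\star>0$. More precisely, $J_1\le\frac{\pi}{2}J^\star$ for every problem. For every $d$ and $\varepsilon>0$, there is a problem with $x_1=0$ and scalar disturbances in $[-1,1]$ on which zero input has worst-case cost at most $1$ and
\begin{equation}\label{eq:gap}
J_d\ge1-\varepsilon,\qquad J^\star\le\frac{2}{\pi}+\varepsilon .
\end{equation}
\end{theorem}

The proof has two parts:
\begin{enumerate}
\item a bound, with one multiplier per ellipsoid, that limits how large the ratio can be; and
\item a family of plants that approaches this limit at every order.
\end{enumerate}
The first part is short and is given next. The second occupies Section~\ref{sec:limits} and the Appendix.

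\subsection{Multiple Ellipsoid Bound}
Introduce a scalar block $w_0=1$ and let $\hat w=(w_0,\dots,w_T)$. An affine policy is $u=K\hat w$, where $K$ is \emph{causal}, that is, $K_{ts}=0$ for $s\ge t$. Its cost is $|\Phi(K)\hat w|^2$ with $\Phi(K)=[\,c\ \ \mathsf{A}\,]+\mathsf{B}K$. Assigning a multiplier to each block as in \cite{hashemi,didier} gives the semidefinite program
\begin{equation}\label{eq:sdp}
\left\{\begin{aligned}
\hat J=\min_{\tau,\ K\text{ causal}}\ &\ \tau_0+\dots+\tau_T\\
\text{s.t.}\quad&\begin{bmatrix}\operatorname{diag}(\tau_tI)&\Phi(K)^\top\\ \Phi(K)&I\end{bmatrix}\succeq0 .
\end{aligned}\right.
\end{equation}
To compare $\hat J$ with all policies, we combine the sign rounding of \cite{rietz,nesterov} with the Gaussian projection familiar from team theory \cite{radner}.

\begin{proposition}\label{prop:upper}
$J_1\le\hat J\le\frac{\pi}{2}J^\star$.
\end{proposition}
\begin{proof}
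By the Schur complement, a feasible point satisfies $|\Phi(K)\hat w|^2\le\sum_t\tau_t|w_t|^2\le\sum_t\tau_t$. This proves the first inequality.

Let $\mathcal X=\{X\succeq0:\tr X_{tt}=1,\ t=0,\dots,T\}$, a compact convex set. Semidefinite duality for fixed $K$, followed by the minimax theorem \cite{sion}, gives
\begin{equation*}
\hat J=\max_{X\in\mathcal X}\ \inf_{K\text{ causal}}\ \tr\big(\Phi(K)X\Phi(K)^\top\big).
\end{equation*}
Take a maximizer $X$, and rotate each block so that $X_{tt}$ is diagonal. Let $g\sim\mathcal N(0,X)$ and define $z$ entrywise by $z^{(i)}=(X^{(ii)})^{1/2}\sign g^{(i)}$. Every block $z_t$ has norm one, and $z_0=\pm1$.

Given any policy, apply the disturbance $w_t=z_0z_t$ and put $\tilde u=z_0u(w)$. Then
\begin{equation*}
J(u(w),w)=\big|[\,c\ \ \mathsf{A}\,]z+\mathsf{B}\tilde u\big|^2 .
\end{equation*}
Project each entry in $L^2$ onto the linear functions of $g$. The projection of $z$ is $\sqrt{2/\pi}\,g$. The vector $\tilde u_t$ is a finitely valued function of $g_0,\dots,g_{t-1}$, and a linear function orthogonal to these blocks is independent of them. Hence the projection of $\tilde u$ is $\sqrt{2/\pi}\,Kg$ for some causal $K$. It follows that $\E J\ge\frac{2}{\pi}\E|\Phi(K)g|^2\ge\frac{2}{\pi}\hat J$.
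\end{proof}

\section{Limits of Polynomial Feedback}\label{sec:limits}
In the plants below, the controller must predict projections of future disturbances onto subspaces attached to the nodes of a tree. The sign of a Brownian endpoint is a stochastic integral, so a bounded disturbance can place almost all of its energy in these subspaces. To do so, it must announce each prediction target in advance through a short codeword. A policy of fixed order cannot decode the announcement. Against an unrestricted policy only the unpredictable part of the disturbance counts, and we show that this part behaves like a mixture of centered Gaussians. Its correlation with a function bounded by one is then at most about $\sqrt{2/\pi}$.

\subsection{Plant Definition}
The parameters are integers $r\ge1$ and $M,N\ge2$, a perfect square $L$, and a finite partition $\mathcal G$ introduced below.

\emph{Codewords.} Let $D=\lceil4L^2\ln N\rceil$. Fix unit vectors $\theta_1,\dots,\theta_N\in\R^D$ with
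\begin{equation}\label{eq:code}
|\theta_i^\top\theta_j|\le1/L\qquad(i\ne j).
\end{equation}
They exist because, by Hoeffding's inequality, two random normalized sign vectors violate \eqref{eq:code} with probability at most $2/N^2$.

\emph{Labels.} Take the complete $M$-ary tree with the root at level $1$ and the leaves at level $L$. Order the leaves from left to right and set $t_k=(k-1)/L$. Let $[v]$ be the set of nodes on the path from the root to $v$, including both ends. A \emph{label} of $v$ is a map $p:[v]\to\{1,\dots,N\}$. We write $q\prec p$ if $q$ is the restriction of $p$ to $[a]$ for a strict ancestor $a$ of $v$.

Let $H_v=\bigotimes_{b\notin[v]}\R^D$, with one factor for each node off the path. For $q\prec p$ as above, let $C_{pq}:H_a\to H_v$ be the adjoint of the isometry
\begin{equation*}
n\ \mapsto\ n\otimes\bigotimes_{b\in[v]\setminus[a]}\theta_{p(b)} .
\end{equation*}
Thus $C_{pq}C_{pq}^\top=I$, and $C_{pq}C_{qq'}=C_{pq'}$ when $q'\prec q\prec p$.

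\emph{Subspaces.} Let $\Omega$ be a probability space carrying independent standard Gaussian vectors $g_p\in H_v$, one for each label $p$ of each node $v$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$. For a label $p$ of a node $v$ at level $k$, put
\begin{equation*}
S_p=L^{-1/2}\sum_{q\prec p}C_{pq}\,g_q\ \sim\ \mathcal N(0,t_kI).
\end{equation*}
Let $E_v\subset L^2(\Omega)$ be the finite-dimensional space of functions
\begin{equation}\label{eq:Ev}
\xi=\sum_{p\text{ label of }v}Y_p(S_p)^\top g_p ,
\end{equation}
where each $Y_p:H_v\to H_v$ is a polynomial map of degree at most $rt_k$.

Summands with different labels are orthogonal, because their product contains a factor $g_p$ that is independent of all the other factors. Hence the spaces $E_v$ are mutually orthogonal, and
\begin{equation}\label{eq:isometry}
\|\xi\|^2=\sum_p\E|Y_p(S_p)|^2 .
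\end{equation}
In particular, the maps $Y_p$ are determined linearly by $\xi$.

\emph{Signals and cost.} Let $\mathcal G$ be a finite measurable partition of $\Omega$. The disturbance consists of one function $w_\ell:\Omega\to[-1,1]$ for each leaf $\ell$, constant on the cells of $\mathcal G$. Its values arrive one per time step, leaf after leaf, so it ranges over a cube $[-1,1]^T$.

For each node $v$ there is an input $u_v\in E_v$, applied at the first time step of the first leaf below $v$. (A leaf counts as lying below itself.) Thus $u_v$ may depend exactly on the leaves to the left of the subtree of $v$. We say that these leaves \emph{precede} $v$.

For families $\zeta=(\zeta_v)$ with $\zeta_v\in E_v$, define
\begin{equation*}
\langle\zeta,\zeta'\rangle_*=\avg_\ell\sum_{v\in[\ell]}\langle\zeta_v,\zeta'_v\rangle ,
\end{equation*}
where the average is over all leaves, and let $\|\cdot\|_*$ be the associated norm. Let $(Fw)_v$ be the orthogonal projection onto $E_v$ of the average of $w_\ell$ over the leaves below $v$. The cost is
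\begin{equation}\label{eq:treecost}
J(u,w)=\|u-Fw\|_*^2 .
\end{equation}
This is a problem of the form \eqref{eq:plant}. Take $x_1=0$ and $A_t=I$, let $B_t$ and $G_t$ write $u_t$ and $w_t$ into separate state coordinates, and use \eqref{eq:treecost} as the terminal cost.

The definitions give
\begin{equation}\label{eq:pairing}
\langle\zeta,Fw\rangle_*=\avg_\ell\Big\langle\sum_{v\in[\ell]}\zeta_v,\ w_\ell\Big\rangle .
\end{equation}
By orthogonality of the $E_v$, the right side is at most $\|\zeta\|_*$. Therefore $\|Fw\|_*\le1$, and zero input costs at most $1$.

\subsection{Cost of Polynomial Policies}
The proof of the next lemma ends with a dimension count of the kind used for lower bounds on fixed bases \cite{barron}.

\begin{lemma}\label{lem:poly}
For every $\delta\in(0,1/6)$ there are $r$ and $L_0$ with the following property. For all $L\ge L_0$, $M$ and $d$, one can choose $N$ and $\mathcal G$ so that $J_d\ge(1-6\delta)^2$.
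\end{lemma}
\begin{proof}
Give each node $b$ a \emph{secret} $s_b$, drawn independently and uniformly from $\{1,\dots,N\}$. Let $p_v$ be the restriction of $s$ to $[v]$, and define
\begin{equation*}
n_v=\bigotimes_{b\notin[v]}\theta_{s_b},\quad
\gamma_v=n_v^\top g_{p_v},\quad
\Gamma_\ell=L^{-1/2}\sum_{v\in[\ell]}\gamma_v .
\end{equation*}
For fixed $s$, the $\gamma_v$ are independent standard normal variables on $\Omega$. Since $C_{p_vp_a}^\top n_v=n_a$ for each strict ancestor $a$ of $v$,
\begin{equation}\label{eq:aligned}
n_v^\top S_{p_v}=L^{-1/2}\sum_{a\in[v]\setminus\{v\}}\gamma_a .
\end{equation}

\emph{Step 1: test functions.} Let $W$ be a standard Brownian motion. Choose an odd polynomial $f$ such that $f(W_1)$ is within $\delta/2$ of $\sign W_1$ in $L^2$. By It\^o's formula,
\begin{equation*}
f(W_1)=\int_0^1h(t,W_t)\,dW_t,\quad h(t,x)=\E f'(x+W_{1-t}).
\end{equation*}
The function $h$ is a polynomial in $(t,x)$ of degree less than $\deg f$ in $x$. Choose $r>\deg f$ so that the integral over $[0,(\deg f)/r]$ has $L^2$ norm at most $\delta/4$.

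Let $h_k=h(t_k,\cdot)$ if $rt_k\ge\deg f$, and $h_k=0$ otherwise. For $v$ at level $k$, set
\begin{equation*}
y_v=L^{-1/2}\,h_k(n_v^\top S_{p_v})\,\gamma_v\ \in E_v .
\end{equation*}
Identify the variables $L^{-1/2}\gamma_v$, $v\in[\ell]$, with the increments of $W$. By \eqref{eq:aligned}, $\sum_{v\in[\ell]}y_v$ is then a left-endpoint Riemann sum of the integral over $[(\deg f)/r,1]$, and $\Gamma_\ell=W_1$. These sums converge in $L^2$. So there is $L_0$, depending only on $\delta$, such that for $L\ge L_0$ and all $s$ and $\ell$,
\begin{equation}\label{eq:yclose}
\Big\|\sum_{v\in[\ell]}y_v-\sign\Gamma_\ell\Big\|\le\delta .
\end{equation}
The norms $\|y_v\|$ do not depend on $s$, and $\|y\|_*\le1+\delta$.

\emph{Step 2: the disturbance.} Let $\nu$ be the number of nodes and $R=\sqrt{2(\nu+1)\ln N}$. Let $\Omega_0$ be the event that $|\Gamma_\ell|\le R$ for all leaves and all $N^\nu$ values of $s$. This event does not depend on $s$. By a union bound, its complement has probability at most $2\nu/N$.

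Fix a Lipschitz function $\kappa$ with $|\kappa|\le1-\delta/4$ such that $\kappa(W_1)$ is within $\delta/2$ of $\sign W_1$ in $L^2$. Jackson's theorem states that a $\Lambda$-Lipschitz function on $[-R,R]$ is uniformly within $O(\Lambda R/m)$ of a polynomial of degree $m$. Hence there is a polynomial $P$ with $|P-\kappa|\le\delta/4$ on $[-R,R]$ and
\begin{equation}\label{eq:degree}
\deg P=O(\sqrt{\ln N}),
\end{equation}
where the constant depends only on $\delta$, $L$ and $M$.

The function $\mathbf 1_{\Omega_0}P(\Gamma_\ell)$ is bounded by one, and its distance from $\sign\Gamma_\ell$ is at most $3\delta/4+\sqrt{2\nu/N}$. Let $w_\ell$ be its conditional expectation given $\mathcal G$, for fixed $s$. This is an admissible disturbance. Take $N$ large. There are finitely many pairs $(s,\ell)$, so $\mathcal G$ can then be chosen fine enough that
\begin{equation}\label{eq:wclose}
\|w_\ell-\sign\Gamma_\ell\|\le\delta\quad\text{for all }s,\ell .
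\end{equation}
Equations \eqref{eq:pairing}, \eqref{eq:yclose} and \eqref{eq:wclose} give $\langle y,Fw\rangle_*\ge1-2\delta$.

\emph{Step 3: dimension count.} Fix a policy of order $d$ with finite worst-case cost $\bar J$. Fix a node $v$ and all secrets except $s_v$. If $\ell$ precedes $v$, then $v\notin[\ell]$, so $\Gamma_\ell$ depends on $s_v$ only through a linear function of $\theta_{s_v}$. Each value of $w_\ell$ is therefore a polynomial in $\theta_{s_v}\in\R^D$ of degree at most $\deg P$.

It follows that $u_v$ is the value at $\theta_{s_v}$ of one of $d$ polynomial maps of degree at most $d\deg P$. As $s_v$ varies, $u_v$ stays in the span of their coefficients. By \eqref{eq:degree}, this subspace of $E_v$ has dimension at most
\begin{equation*}
d\,(D+1)^{d\deg P}=\exp\big(O(\sqrt{\ln N}\,\ln\ln N)\big).
\end{equation*}
This bound does not involve $\mathcal G$, and we take $N$ so large that it is at most $\delta^2N$.

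The $N$ possible values of $y_v$ have different labels, so they are orthogonal, and they have equal norms. Their projections onto the subspace thus have mean square norm at most $\delta^2\|y_v\|^2$. Now average over the other secrets, sum over $v$, and apply the Cauchy--Schwarz inequality. Since $\|u\|_*\le1+\bar J^{1/2}$, we obtain
\begin{equation*}
\E_s\langle y,u\rangle_*\le\delta(1+\delta)(1+\bar J^{1/2}).
\end{equation*}
Consequently,
\begin{align*}
(1+\delta)\bar J^{1/2}&\ge\E_s\langle y,Fw-u\rangle_*\\
&\ge1-2\delta-\delta(1+\delta)(1+\bar J^{1/2}),
\end{align*}
and $\bar J^{1/2}\ge(1-4\delta)/(1+\delta)^2\ge1-6\delta$.
\end{proof}

\subsection{Cost of the Optimal Policy}
The sum in \eqref{eq:yclose} has nearly equal $L^1$ and $L^2$ norms. The next lemma, proved in the Appendix, shows that this is impossible when the terms are chosen unpredictably. Put
\begin{equation*}
\lambda=\sqrt{2/\pi}+19\sqrt r\,L^{-1/8},
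\end{equation*}
and note that $\lambda$ does not depend on $M$, $N$ or $\mathcal G$.

\begin{lemma}\label{lem:gauss}
Let $v_1,\dots,v_L$ be a path from the root to a leaf. On a finite probability space, separate from $\Omega$, let $\mathcal A_0\subset\dots\subset\mathcal A_L$ be a filtration. Let $\xi_k$ be an $\mathcal A_k$-measurable random element of $E_{v_k}$ with $\E[\xi_k\mid\mathcal A_{k-1}]=0$. Then
\begin{equation*}
\E\Big\|\sum_{k=1}^L\xi_k\Big\|_{L^1(\Omega)}\le\lambda\Big(\sum_{k=1}^L\E\|\xi_k\|^2\Big)^{1/2}.
\end{equation*}
\end{lemma}

\begin{lemma}\label{lem:opt}
For all values of the parameters, the plant \eqref{eq:treecost} satisfies $J^\star\le(\lambda+M^{-1/2})^2$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:extend} we may restrict $w$ to the vertices of the cube. Policies then form a finite-dimensional vector space. The expected cost is convex in the policy and linear in the distribution of $w$, which ranges over a simplex. By the minimax theorem \cite{sion}, it suffices to achieve the bound in expectation for each distribution.

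Fix a distribution. Let $\mathcal F_v^-$ be generated by the $w_\ell$ with $\ell$ preceding $v$. Let $\mathcal F_v^+$ be generated by these together with the $w_\ell$ below $v$. Use the policy $u_v=\E[(Fw)_v\mid\mathcal F_v^-]$ and put $\zeta=Fw-u$. Since $\E[\zeta_v\mid\mathcal F_v^-]=0$, the expected cost is
\begin{equation}\label{eq:V}
V=\E\|\zeta\|_*^2=\avg_\ell\sum_{v\in[\ell]}\E\langle\zeta_v,w_\ell\rangle ,
\end{equation}
where we used \eqref{eq:pairing}.

Consider a leaf $\ell$ with path $v_1,\dots,v_L$. Put $\xi_{\ell,L}=\zeta_\ell$ and $e_{\ell,L}=0$. For $k<L$, put
\begin{align*}
\xi_{\ell,k}&=\E[\zeta_{v_k}\mid\mathcal F^-_{v_{k+1}}],\\
e_{\ell,k}&=\E[\zeta_{v_k}\mid\mathcal F^+_{v_{k+1}}]-\xi_{\ell,k}.
\end{align*}
Because $w_\ell$ is $\mathcal F^+_{v_{k+1}}$-measurable, we may replace $\zeta_{v_k}$ by $\xi_{\ell,k}+e_{\ell,k}$ in the last expression of \eqref{eq:V}.

The $\xi_{\ell,k}$ satisfy the hypotheses of Lemma~\ref{lem:gauss} with $\mathcal A_k=\mathcal F^-_{v_{k+1}}$ for $k<L$ and $\mathcal A_L=\mathcal F_\ell^+$. Jensen's inequality gives
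\begin{equation*}
\avg_\ell\sum_k\E\|\xi_{\ell,k}\|^2\le V .
\end{equation*}
The term $e_{\ell,k}$ depends on $\ell$ only through the child $v_{k+1}$ of $v_k$. The terms belonging to the $M$ children are successive increments of the Doob martingale of $\zeta_{v_k}$. Their mean square norms therefore sum to at most $\E\|\zeta_{v_k}\|^2$, and
\begin{equation*}
\avg_\ell\sum_k\E\|e_{\ell,k}\|^2\le V/M .
\end{equation*}
Finally, $|w_\ell|\le1$ pointwise. Applying Lemma~\ref{lem:gauss} to the $\xi$ terms and orthogonality of the $E_{v_k}$ to the $e$ terms yields $V\le\lambda\sqrt V+\sqrt{V/M}$.
\end{proof}

\emph{Proof of Theorem~\ref{thm:main}:} The upper bound is Proposition~\ref{prop:upper}. Given $d$ and $\delta$, take $r$ and $L_0$ from Lemma~\ref{lem:poly}. Choose a perfect square $L\ge L_0$ with $19\sqrt r\,L^{-1/8}\le\delta$, then $M\ge\delta^{-2}$, and then $N$ and $\mathcal G$ from Lemma~\ref{lem:poly}. Lemmas~\ref{lem:poly} and~\ref{lem:opt} give
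\begin{equation*}
J_d\ge(1-6\delta)^2,\qquad J^\star\le\big(\sqrt{2/\pi}+2\delta\big)^2 .
\end{equation*}
Also $J^\star\ge\frac2\pi J_d>0$. Taking $\delta$ small proves \eqref{eq:gap}. \hfill$\blacksquare$

\subsection{Application to Other Policies and Costs}
The same plants limit decision rules built from nonpolynomial features. The case $d=1$ below covers every lifting that acts on each disturbance separately, with any number of breakpoints \cite{georghiou}.

\begin{proposition}
On a plant satisfying \eqref{eq:gap}, suppose each $u_t$ is a sum of arbitrary functions, each depending on at most $d$ past disturbances. Then the worst-case cost is at least $1-\varepsilon$.
\end{proposition}
\begin{proof}
Restrict the policy to the vertices and apply Lemma~\ref{lem:extend}. The result is a polynomial policy of degree at most $d$ whose worst-case cost is no larger.
\end{proof}

\begin{remark}
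The gap does not depend on singular weights. Adding a small multiple of the identity to every $Q_t$ and $R_t$ cannot decrease $J_d$. It increases $J^\star$ by an arbitrarily small amount, since the policies from Lemma~\ref{lem:extend} are bounded.
\end{remark}

\begin{remark}
The lower bound also holds for convex piecewise affine costs. Let $\psi(z)$ be a maximum of finitely many tangent planes of $|z|^2$ that is within $\varepsilon$ of $|z|^2$ on the unit ball. Convexity gives $\min\{|z|^2,1\}-\varepsilon\le\psi(z)\le|z|^2$ everywhere. Using $\psi$ in \eqref{eq:cost} therefore leaves $J_d\ge1-2\varepsilon$ and $J^\star\le2/\pi+\varepsilon$.
\end{remark}

\section{Conclusion}
For min-max linear-quadratic control with one disturbance ellipsoid per time step, every fixed level of the polynomial hierarchy has worst-case ratio exactly $\pi/2$. The loss comes from the policy class itself, so a tighter relaxation of the polynomial design problem cannot remove it. The affine policy computed from \eqref{eq:sdp} already has the best uniform guarantee available at any fixed order.

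Our plants are time-varying and very large, so the result is compatible with the good performance of low degrees on small examples. It does not determine the ratio for a fixed horizon or state dimension. It also measures degree in the disturbances, and so does not cover polynomial state feedback, whose degree in the disturbances can grow with time.

\appendices
\section{Comparison of Unpredictable Sums with Gaussian Mixtures}
We prove Lemma~\ref{lem:gauss}. Step 2 is a Gaussian interpolation of the type used for stable limit theorems in \cite{nourdin}. Step 1 uses the codewords and the martingale hypothesis to control its error term.

Let $\mathcal P_k$ be the set of labels of $v_k$. Only labels along this path occur below. Write each $\xi_k$ in the form \eqref{eq:Ev}, with random polynomial maps $Y_p$, and put
\begin{equation*}
\eta_p=Y_p(S_p),\qquad\eta^k=(\eta_p)_{p\in\mathcal P_k}.
\end{equation*}
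At each fixed point of $\Omega$, the vector $\eta^k$ is a linear function of $\xi_k$. It is therefore a martingale difference for $(\mathcal A_k)$. Conditional expectations given $\mathcal A_k$ are always taken at a fixed point of $\Omega$. The symbols $\E$ and $\|\cdot\|_2$ refer to all sources of randomness.

By \eqref{eq:isometry} and homogeneity, we may assume $\sum_k\E|\eta^k|^2=1$. The Hermite expansion shows that a polynomial map $Y$ of degree at most $m$ satisfies $\E|\nabla Y(S)|_F^2\le(m/t)\,\E|Y(S)|^2$ for $S\sim\mathcal N(0,tI)$, where $|\cdot|_F$ is the Frobenius norm. The degree bound in \eqref{eq:Ev}, which makes $Y_p$ constant at the root, then gives
\begin{equation}\label{eq:bernstein}
\E\sum_p|\nabla Y_p(S_p)|_F^2\le r .
\end{equation}

\emph{Step 1: a maximal inequality.} Define
\begin{equation*}
U_p=L^{-1/2}\sum_{q\prec p}C_{pq}\eta_q,\qquad\mu_k=\max_{p\in\mathcal P_k}|U_p|,
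\end{equation*}
and $\mu=\max_k\mu_k$. We claim that
\begin{equation}\label{eq:maximal}
\|\mu\|_2\le6L^{-1/4}.
\end{equation}

Fix $k$. For $j<k$ and $p\in\mathcal P_k$, let $T_p$ be the linear map $\eta^j\mapsto C_{pq}\eta_q$, where $q\in\mathcal P_j$ is the restriction of $p$. Then $T_pT_p^\top=I$. For $p\ne p'$, the map $T_pT_{p'}^\top$ is zero if the two restrictions differ. Otherwise it is the identity times a product of inner products of codewords, and at least one of these involves distinct codewords. In both cases its norm is at most $1/L$, by \eqref{eq:code}. Gershgorin's theorem now shows that, for any set $\mathcal I\subset\mathcal P_k$ of at most $L$ labels,
\begin{equation*}
\sum_{p\in\mathcal I}|T_p\eta^j|^2\le2|\eta^j|^2 .
\end{equation*}

Split the array $a^j=(T_p\eta^j)_{p\in\mathcal P_k}$ as $b^j+c^j$. Here $b^j$ keeps the $L$ entries of largest norm (all entries, if there are fewer), with ties broken in a fixed order. Then
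\begin{equation*}
|b^j|^2\le2|\eta^j|^2,\qquad\max_p|c^j_p|^2\le\tfrac2L|\eta^j|^2 .
\end{equation*}
Let $\bar b^j$ and $\bar c^j$ be these arrays minus their conditional expectations given $\mathcal A_{j-1}$. Since $a^j$ is a martingale difference, $a^j=\bar b^j+\bar c^j$. Orthogonality of martingale differences gives $\E|\sum_j\bar b^j|^2\le2$. The triangle inequality gives
\begin{equation*}
\Big\|\max_p\Big|\sum_j\bar c^j_p\Big|\Big\|_2\le2\sqrt{\tfrac2L}\sum_j(\E|\eta^j|^2)^{1/2}\le2\sqrt2 .
\end{equation*}
As $U_p=L^{-1/2}\sum_{j<k}a_p^j$, we conclude that $\E\mu_k^2\le18/L$.

If $q\prec p$ lie on consecutive levels, then $U_p=C_{pq}(U_q+L^{-1/2}\eta_q)$. Hence $\mu_{k+1}\le\mu_k+L^{-1/2}|\eta^k|$. Let $\mathcal K$ consist of the $\sqrt L$ levels $1,1+\sqrt L,1+2\sqrt L,\dots$. Every level is reached from one of these in fewer than $\sqrt L$ steps, so
\begin{equation*}
\mu\le\Big(\sum_{k\in\mathcal K}\mu_k^2\Big)^{1/2}+L^{-1/4}\Big(\sum_k|\eta^k|^2\Big)^{1/2}.
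\end{equation*}
Thus $\|\mu\|_2\le(\sqrt{18}+1)L^{-1/4}$, which proves \eqref{eq:maximal}.

\emph{Step 2: interpolation.} Let $(g'_p)$ be an independent copy of $(g_p)$. For $\alpha\in[0,1]$, set
\begin{equation*}
Z_p=\alpha g_p+\sqrt{1-\alpha^2}\,g'_p,\qquad X_\alpha=\sum_pY_p(S_p)^\top Z_p .
\end{equation*}
The quantity to be bounded is $\E|X_1|$. Given $(\xi_k)$ and $(g_p)$, the variable $X_0$ is centered Gaussian with variance $\sum_k|\eta^k|^2$. Hence $\E|X_0|\le\sqrt{2/\pi}$.

For $\beta>0$ let $\varphi(x)=\sqrt{x^2+\beta^2}$, so that $|x|\le\varphi(x)\le|x|+\beta$ and $0\le\varphi''\le1/\beta$. We use the Gaussian interpolation formula. If a centered Gaussian vector has covariance $\Sigma_0+\alpha\Delta$, and $\Psi$ is smooth with derivatives of polynomial growth, then
\begin{equation*}
\frac{d}{d\alpha}\E\Psi=\frac12\sum_{i,j}\Delta_{ij}\,\E\,\partial_i\partial_j\Psi .
\end{equation*}
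Apply this for fixed $(\xi_k)$ to $\Psi=\varphi(X_\alpha)$, regarded as a function of the separate arguments $S_p$ and $Z_p$. The only covariances that vary with $\alpha$ are
\begin{equation*}
\E\,S_pZ_q^\top=\alpha L^{-1/2}C_{pq},\qquad q\prec p ,
\end{equation*}
and their transposes. The gradient of $\Psi$ in $Z_q$ is $\varphi'(X_\alpha)Y_q(S_q)$. For $p\ne q$, only its first factor involves the argument $S_p$. Summing over $q\prec p$ and averaging over $(\xi_k)$ gives
\begin{equation}\label{eq:derivative}
\frac{d}{d\alpha}\E\varphi(X_\alpha)=\E\Big[\varphi''(X_\alpha)\sum_pV_p^\top Z_p\Big],
\end{equation}
where $V_p=\nabla Y_p(S_p)\,U_p$.

For fixed $(\xi_k)$, the vector $V_p$ depends only on Gaussians from levels before that of $p$. Taken level by level, $\sum_pV_p^\top Z_p$ is therefore a square-integrable martingale with predictable variation $\sum_p|V_p|^2$. Lenglart's inequality \cite{lenglart} bounds the expected absolute value of such a martingale, started at zero, by three times the expected square root of its predictable variation. Using $|V_p|\le\mu\,|\nabla Y_p(S_p)|_F$, the Cauchy--Schwarz inequality, \eqref{eq:bernstein} and \eqref{eq:maximal}, we obtain
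\begin{equation*}
\E\Big|\sum_pV_p^\top Z_p\Big|\le3\sqrt r\,\|\mu\|_2\le18\sqrt r\,L^{-1/4}.
\end{equation*}
Integrating \eqref{eq:derivative} over $\alpha\in[0,1]$ yields
\begin{equation*}
\E|X_1|\le\sqrt{2/\pi}+\beta+18\sqrt r\,L^{-1/4}/\beta .
\end{equation*}
With $\beta=L^{-1/8}$, the right side is at most $\lambda$. \hfill$\blacksquare$

\end{document}
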